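# Training Complexity in Substitution Ciphers with a Known Bigram Source

Claude

*Autonomous unpublished manuscript*

A substitution cipher is the simplest source-channel model, and the standard example of one whose channel can be learned from unannotated text. We ask how much text an efficient learner needs when the bigram source is known exactly and the plaintext really comes from it. We construct smoothed sources on $v$ letters whose key is determined by $O(v\log v)$ cipher letters. Assuming that the Learning With Errors problem is hard, no polynomial-time method recovers even one percent of the key from $v^{5-\varepsilon}$ letters. The bound becomes $v^{3-\varepsilon}$ if the source table may hold only nine distinct probabilities, and $v^{2-\varepsilon}$ if distinct probabilities must differ by a constant factor. A quasi-polynomial-time attack matches these last two exponents. For unrestricted smoothed tables it gives exponent 7, and we leave the gap between 5 and 7 open.

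## 1. Introduction

Knight (1999) compares source-channel models by asking three questions. Can we train them efficiently on annotated text? Can we decode efficiently? Can we train them efficiently on unannotated text? Substitution ciphers fall on the easy side of his comparison. He gives an EM algorithm that takes $O(mv^2)$ time per iteration on $m$ cipher letters, and reports that such methods break moderately sized English ciphers. Translation falls on the hard side, because of word order and overlapping dictionary entries. He closes by suggesting that its training inherits the cost of its decoding.

This paper asks how far the positive result for ciphers can be strengthened. One would like a guarantee that EM, or some other efficient method, finds the key once the ciphertext is long enough to determine it. That length is the *unicity distance* of Shannon (1949).

The closest earlier result is that of Nuhn and Ney (2013), who show that finding the most likely key under a bigram model is NP-hard. Their ciphertexts are chosen by the reduction. This leaves open what happens on text generated by the model, and whether a little more text removes the difficulty.

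We show, under the Learning With Errors assumption, that the guarantee fails. For suitable artificial sources, efficient training remains impossible with $v^{4-\varepsilon}$ times the unicity distance, long after every bigram has been seen many times. We also show that for smoothed sources the excess is at most polynomial, if quasi-polynomial time is allowed.

## 2. Substitution Ciphers

Our setting has:

- an alphabet of $v$ letters;
- a known bigram table $b(\beta\mid\alpha)$;
- a plaintext $e_1\cdots e_m$, with $e_1$ uniform and each later letter drawn from $b$;
- a key $k$, which is a uniformly random permutation of the alphabet;
- the ciphertext $k(e_1)\cdots k(e_m)$.

An *attack* receives $b$ and the ciphertext, and guesses $k(\alpha)$ for every letter $\alpha$. Its guesses need not form a permutation. We define the unicity distance $U(b)$ as the least $m$ for which some attack, with unlimited time, finds the whole key with probability at least $0.9$.

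A table is *smooth* if every entry is at least $1/(4v)$. It is *$c$-coarse* if any two distinct entries differ by a factor of at least $1+c$, as happens when log-probabilities lie on a grid.

For a smooth source, counting gives a good picture of the enciphered table. Let $N=\lceil (m-1)/(8v)\rceil$. Estimate each row of a table $\hat b$ from the successors of the first $N$ occurrences of the corresponding cipher letter.

**Lemma 1.** *Let $b$ be smooth, let $m\ge 65v\ln v$, and put $\tau=\sqrt{27v\ln v/m}$. With probability at least $1-3/v$, the table $\hat b$ is defined and, for all $\alpha,\beta$,*

$$\left|\sqrt{\hat b(k(\beta)\mid k(\alpha))}-\sqrt{b(\beta\mid\alpha)}\right|\le\tau .$$

*Proof.* The number of occurrences of $\alpha$ in the first $m-1$ positions dominates a binomial variable with mean $(m-1)/(4v)$. It is therefore below $N$ with probability at most $\exp(-(m-1)/(32v))\le v^{-2}$.

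We may draw an independent list of successors for each letter in advance, and let the text use the next entry at each visit. Each estimate is then an average of $N\ge m/(9v)$ independent indicators. The relative entropy between coins of biases $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. By the Chernoff bound, a given estimate violates the inequality with probability at most $2\exp(-N\tau^2)\le 2v^{-3}$. A union bound finishes the proof. ∎

## 3. Long Ciphertexts

We begin with what can be done. Figure 1 rounds the counts and solves a graph isomorphism problem. Babai (2016) shows that isomorphism of $v$-vertex graphs can be decided in quasi-polynomial time, $\exp((\log v)^{O(1)})$. Standard reductions extend this to finding isomorphisms of directed graphs with colored edges.

```
Given a table b and a ciphertext of length m:
1. sort the square roots of the entries of b
2. cut the list at every gap larger than 2τ; give each piece a color
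3. color each plaintext bigram by the square root of its entry
4. color each cipher bigram by the list value nearest to the
   square root of its estimate
5. print a color-preserving bijection from plain to cipher letters
```

**Figure 1.** A quasi-polynomial-time attack.

**Theorem 1.** *Let $b$ be smooth, with finite unicity distance $U$ and at most $D$ distinct entries. The attack in Figure 1 finds the key with probability at least $1-3/v$ if $m\ge 540\,UD^2v^2\ln v$. If $b$ is $c$-coarse, then $m=O(v^2\log v)$ suffices, with a constant depending on $c$.*

*Proof.* Suppose the conclusion of Lemma 1 holds. The list value chosen in step 4 is within $2\tau$ of the true value, so it has the same color. Thus $k$ preserves colors, and step 5 prints $k\sigma$ for some color-preserving permutation $\sigma$ of the plain alphabet. We show that $\sigma$ is the identity.

Let $b'$ be $b$ with its letters renamed by $\sigma$. Each color spans an interval of length at most $2\tau D$. So for every $\alpha$,

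$$\sum_\beta\sqrt{b(\beta\mid\alpha)\,b'(\beta\mid\alpha)}\ \ge\ 1-2\tau^2D^2v .$$

The two distributions on texts of length $U$ then satisfy

$$\sum_e\sqrt{P(e)P'(e)}\ \ge\ 1-2U\tau^2D^2v\ \ge\ 0.9 .$$

Their total variation distance is at most $\sqrt{1-0.9^2}<1/2$. If $\sigma$ is not the identity, then for every key $j$, the success probabilities of any attack on $j$ and on $j\sigma$ sum to less than $3/2$. Its average success is below $3/4$, contradicting the definition of $U$.

If $b$ is $c$-coarse, distinct square roots differ by at least $(\sqrt{1+c}-1)/(2\sqrt v)$. This exceeds $2\tau$ for some $m=O(v^2\log v)$. Then $b'=b$, and the same contradiction applies. ∎

Since $D\le v^2$, we never need more than $O(Uv^6\log v)$ letters for a smooth source.

## 4. Shorter Ciphertexts

Figure 1 looks wasteful, since it waits until every single bigram is colored correctly. We now show that much of the waiting is unavoidable. We reduce from the following problem (Regev, 2009).

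**LWE-DECIDE**

Given a uniformly random matrix $A\in\mathbb Z_Q^{M\times n}$ and a vector $y\in\mathbb Z_Q^M$, tell apart two cases:

- $y$ is uniform and independent of $A$.
- $y=Ax+\eta$, where $x\in\mathbb Z_Q^n$ is uniform, and the $\eta_i$ are independent centered Gaussians of standard deviation $\sqrt n$, rounded to integers.

The *Learning With Errors (LWE) assumption* says that when $Q$ and $M$ are polynomially bounded in $n$, every randomized polynomial-time algorithm has negligible advantage. Negligible means eventually smaller than every inverse polynomial. A successful algorithm would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors (Regev, 2009; for arbitrary $Q$, Peikert, Regev, and Stephens-Davidowitz, 2017).

**Theorem 2.** *Fix $0<\varepsilon<1$ and $\kappa\in\{2,3,5\}$. There is a randomized procedure that, given a large $n$, builds in polynomial time a smooth table $b$ on $v=n^{\Theta(1)}$ letters with these properties.*

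*(a) If $\kappa=2$, then $b$ is $c$-coarse for a constant $c>0$. If $\kappa=3$, then $b$ has at most nine distinct entries.*

*(b) Except with negligible probability, $U(b)=O(v\log v)$.*

*(c) Under the LWE assumption, for every constant $\gamma>0$, every polynomial-time attack on $\lfloor v^{\kappa-\varepsilon}\rfloor$ cipher letters has negligible probability of guessing $\gamma v$ or more entries of the key.*

The probability in (c) is over the table, the key, the plaintext and the attack. Constants may depend on $\varepsilon$, which we may take to be rational. Only (c) uses the assumption.

Our source has two parts. Its common bigrams form a graph that is easy to read from the ciphertext, and this graph narrows the key down to one candidate for each $x\in\mathbb Z_Q^n$. Its rare bigrams carry periodic patterns whose phases are the coordinates of $Ax$. Rough knowledge of the phases determines $x$. But computing $x$ from even slightly inexact phases is the LWE problem.

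### 4.1 The Source Model

Fix an odd $r\ge5$ with $13/(r+2)\le\varepsilon$. Let $r'=1$ if $\kappa=2$, and $r'=r$ otherwise. Let $p_1,\dots,p_{r+r'}$ be the first primes above $n$. For large $n$ they are all below $2n$. Put

$$q=p_1\cdots p_r,\qquad q'=2p_{r+1}\cdots p_{r+r'},\qquad Q=qq',\qquad M=n^2 .$$

Choose $A=(a_{ij})\in\mathbb Z_Q^{M\times n}$ uniformly.

**Letters.** We create the disjoint classes of letters below, for all $i\le M$, $j\le n$ and primes $p$ dividing $Q$. Each $x\in\mathbb Z_Q^n$ defines a permutation $\sigma_x$, which adds the amount in the last column, reduced by the modulus of the class.

| Class | Letters | Amount added by $\sigma_x$ |
|---|---|---|
| $X_{j,p}$ | $\mathbb Z_p$ | $x_j$ |
| $S_{i,j,p}$ | $\mathbb Z_p$ | $\sum_{h\le j}a_{ih}x_h$ |
| $T_{i,j,p}$ | $\mathbb Z_p\times\mathbb Z_p$, or $\{0\}\times\mathbb Z_p$ if $j=1$ | $\left(\sum_{h<j}a_{ih}x_h,\ x_j\right)$ |
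| $L_i$ | $\mathbb Z_q$ | $(Ax)_i$ |
| $R_i$ | $\mathbb Z_{q'}$ | $(Ax)_i$ |

We also create one *label* letter for each class. Labels are fixed by $\sigma_x$. Only $O(n^5)$ letters lie outside the $L$ and $R$ classes, and $v=\Theta(n^{r+2})$.

**Common bigrams.** We define a directed graph $G$ on the letters.

1. Within each $X$ or $S$ class, $u$ points to $u+1$.
2. The letter $(u,u')$ of $T_{i,j,p}$ points to $u'$ in $X_{j,p}$ and to $u+a_{ij}u'$ in $S_{i,j,p}$. If $j\ge2$, it also points to $u$ in $S_{i,j-1,p}$.
3. The letter $u$ of $L_i$ or $R_i$ points to $u\bmod p$ in $S_{i,n,p}$, for each prime $p$ dividing the modulus of its class.
4. Every letter of a class points to that class's label. The labels form a directed path whose last letter points to itself.

Every out-degree belongs to $\{1,2,3,4,r+1,r+2\}$. Rule 2 is a modulo-$p$ version of the parity gadget of Cai, Fürer, and Immerman (1992). Adding one prime at a time keeps these gadgets much smaller than the classes $L_i$.

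**Lemma 2.** *The automorphisms of $G$ are exactly the permutations $\sigma_x$.*

*Proof.* Substitution in the four rules shows that each $\sigma_x$ preserves edges. Conversely, let $\varphi$ be an automorphism. The labels are the only letters of out-degree one, and their path has no symmetry. So $\varphi$ fixes each label and maps each class to itself. By rule 1 it acts as a translation on each $X$ and $S$ class.

By the Chinese Remainder Theorem, some $\sigma_x$ agrees with $\varphi$ on all the $X$ classes. Replace $\varphi$ by $\sigma_x^{-1}\varphi$. We show by induction on $j$ that it fixes every letter of $T_{i,j,p}$ and $S_{i,j,p}$.

A letter of $T_{i,j,p}$ is determined by its neighbors in $X_{j,p}$ and, if $j\ge2$, in $S_{i,j-1,p}$. It is therefore fixed, and so is its neighbor in $S_{i,j,p}$. A translation with a fixed point is the identity, which completes the induction. Finally, the letters of $L_i$ and $R_i$ are determined by their residues, so they are fixed too. ∎

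**Rare bigrams.** For $z\in\mathbb Z_Q$, let $|z|\in[0,Q/2]$ be its cyclic distance from zero. Put $\mu=\frac12n^{(1-r')/2}$, so that $\mu^2Q=\Theta(n^{r+1})$ in every case. We choose a wave $w$ on $\mathbb Z_Q$:

- For $\kappa=2$ or $3$, it is a square wave: $w(z)=\mu$ if $0\le z<Q/2$, and $w(z)=-\mu$ otherwise.
- For $\kappa=5$, it is a triangle wave: $w(z)=\mu(1-4|z|/Q)$.

Both satisfy $|w(z)|\le1/2$ and $w(z+Q/2)=-w(z)$.

A letter $\alpha\in L_i$ and a letter $\beta\in R_i$ together name one element $[\alpha,\beta]$ of $\mathbb Z_Q$, by giving its residues modulo $q$ and $q'$. For a phase vector $t\in\mathbb Z_Q^M$, let $W_t(\alpha,\beta)=w([\alpha,\beta]-t_i)$ on such pairs, and zero on all other pairs. Define

$$b_t(\beta\mid\alpha)=\frac{\mathbf 1[\alpha\to\beta\text{ in }G]}{2\,\mathrm{outdeg}(\alpha)}+\frac{1+W_t(\alpha,\beta)}{2v}.$$

Adding $Q/2$ leaves residues modulo $q$ unchanged, so each row of $W_t$ sums to zero. Thus $b_t$ is a smooth bigram table with rational entries. Write $P_t$ for its distribution on texts of length $m$.

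Our source is $b=b_0$. The other tables describe its renamings: if $e$ has distribution $P_0$, then $\sigma_x(e)$ has distribution $P_{Ax}$.

No edge of $G$ enters an $L$ or $R$ class. With a square wave, the entries of $b$ are therefore $1/(2v)$, the two values $(1\pm\mu)/(2v)$, and $1/(2j)+1/(2v)$ for at most six out-degrees $j$. When $\kappa=2$ we have $\mu=1/2$, and these values are separated by constant factors. This proves (a).

**Distances between tables.** Let

$$\Delta(t,t')=\sum_{\alpha,\beta}\bigl(b_t(\beta\mid\alpha)-b_{t'}(\beta\mid\alpha)\bigr)^2 .$$

The next lemma says that it takes about $1/\Delta$ letters to tell two tables apart.

**Lemma 3.** *For $m\ge2$ and $\Delta=\Delta(t,t')$,*

$$\sum_e\sqrt{P_t(e)P_{t'}(e)}\le\exp\bigl(-(m-2)\Delta/12\bigr),\qquad \sum_e\frac{P_t(e)^2}{P_{t'}(e)}\le\exp(2m\Delta).$$

*Proof.* Let $L$ be the union of the classes $L_i$. The two tables differ only in rows from $L$, and the differing entries lie in $[1/(4v),3/(4v)]$. In both tables, every entry of a column from $L$ equals $1/(2v)$.

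The first sum is the average coordinate of $K^{m-1}\mathbf 1$, where $K(\alpha,\beta)=\sqrt{b_t(\beta\mid\alpha)\,b_{t'}(\beta\mid\alpha)}$. Write $\rho=K\mathbf 1=\mathbf 1-h$. Then $h$ vanishes outside $L$, and

$$h(\alpha)=\frac12\sum_\beta\left(\sqrt{b_t}-\sqrt{b_{t'}}\right)^2\ge\frac v6\sum_\beta(b_t-b_{t'})^2 .$$

Every coordinate of $Kh$ equals $\bar h=\sum_\alpha h(\alpha)/(2v)\ge\Delta/12$. Since $\rho\le\mathbf 1$, we get $K\rho=\rho-\bar h\mathbf 1\le(1-\bar h)\rho$. Iterating gives the first bound.

For the second sum take $K=b_t^2/b_{t'}$, entry by entry, and write $\rho=K\mathbf 1=\mathbf 1+\chi$. Now

$$\chi(\alpha)=\sum_\beta\frac{(b_t-b_{t'})^2}{b_{t'}}\le4v\sum_\beta(b_t-b_{t'})^2 .$$

Every coordinate of $K\chi$ equals $\bar\chi=\sum_\alpha\chi(\alpha)/(2v)\le2\Delta$. Since $\rho\ge\mathbf 1$, we get $K\rho\le(1+\bar\chi)\rho$. The average coordinate of $\rho$ is $1+2\bar\chi$, so the sum is at most $(1+\bar\chi)^m$. ∎

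**Lemma 4.**

*(i) If $|t_i-t'_i|\ge Q/4$ for at least $M/4$ values of $i$, then $\Delta(t,t')=\Omega(n/v)$.*

*(ii) If $|t_i-t'_i|\le2n^2$ for all $i$, then $\Delta(t,t')=O(v^{\varepsilon-\kappa})$.*

*Proof.* Put $E(d)=\sum_z(w(z+d)-w(z))^2$, so that

$$\Delta(t,t')=\frac1{4v^2}\sum_{i=1}^M E(t_i-t'_i).$$

For the square wave, $E(d)=8\mu^2|d|$. For the triangle wave, $E(d)\le16\mu^2|d|^2/Q$.

Suppose $|d|\ge Q/4$. At least $Q/16$ values of $z$ have $|z|\le Q/16$, and at each of them the triangle wave has $w(z)-w(z+d)\ge\mu/2$. Both waves thus have $E(d)\ge\mu^2Q/64$. In case (i), this gives $\Delta=\Omega(n^{r+3}/v^2)=\Omega(n/v)$.

For (ii), note that $\mu^2=\Theta(n^3/v)$ and $Q=\Theta(v^2/n^4)$ when $r'=r$. Substituting gives

$$\Delta=O(n^4/v^2),\qquad \Delta=O(n^7/v^3),\qquad \Delta=O(n^{13}/v^5)$$

for $\kappa=2,3,5$ respectively. By the choice of $r$, we have $n^{13}=O(v^\varepsilon)$. ∎

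### 4.2 Unicity Distance

We now prove (b). Fix $x\ne0$. Over the choice of $A$, the coordinates of $Ax$ are independent and uniform on a nontrivial subgroup of $\mathbb Z_Q$. A subgroup of order $g\ge2$ has at least $\lfloor g/2\rfloor\ge g/3$ elements $z$ with $|z|\ge Q/4$. By Hoeffding's inequality, the probability that fewer than $M/4$ coordinates are this large is at most $\exp(-n^2/72)$.

There are only $\exp(O(n\log n))$ vectors $x$. So, except with negligible probability, Lemma 4(i) gives $\Delta(0,Ax)=\Omega(n/v)$ for all $x\ne0$. Fix such an $A$.

Take $m=\lceil Cv\ln v\rceil$ for a large constant $C$. Edges of $G$ have conditional probability at least $1/(2r+4)$, and other bigrams at most $3/(4v)$. By Lemma 1, a threshold on $\hat b$ recovers the enciphered graph $k(G)$ with probability at least $1-3/v$. By Lemma 2, the keys that produce this graph are the keys $k\sigma_x$. We try them all and print the most likely one.

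If the plaintext is $e$, then the likelihood of $k\sigma_x$ is $P_{Ax}(e)$. For $x\ne0$, Lemma 3 gives

$$\Pr\bigl[P_{Ax}(e)\ge P_0(e)\bigr]\le\sum_e\sqrt{P_0(e)P_{Ax}(e)}\le\exp(-\Omega(Cn\ln v)).$$

There are at most $Q^n\le\exp(2n\ln v)$ competitors. For large $C$ and $n$, the total probability of error is below $0.1$. This proves (b).

### 4.3 Reduction (from Learning With Errors)

We now prove (c). Put $m=\lfloor v^{\kappa-\varepsilon}\rfloor$, and suppose an attack guesses at least $\gamma v$ key entries with probability $\delta$.

Call a letter *big* if it lies in a class $L_i$ or $R_i$ whose modulus is at least $n^2$. All but $O(n^5)=o(v)$ letters are big, and every index $i$ has the same number of them. Figure 2 turns the attack into an algorithm for LWE-DECIDE.

```
Given an instance (A, y):
1. build the alphabet, the graph G and the source b from A
2. choose g_1, ..., g_M independently and uniformly from {1, ..., n^2},
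   and set t = y + g
3. draw a text of length m from b_t, and rename its letters by a
   uniformly random permutation π
4. run the attack on b and the renamed text, obtaining guesses k'
5. a big letter u in L_i or R_i passes if π^(-1)(k'(u)) is the letter
   u + y_i + j of the same class, for some integer j with |j| ≤ n
6. answer yes if at least γv/2 big letters pass
```

**Figure 2.** Solving LWE-DECIDE with one call to an attack.

Suppose first that $y=Ax+\eta$. Except with negligible probability, every $|\eta_i|$ is at most $n$. We condition on this event, which is independent of $A$, $x$ and $\pi$.

Imagine that step 3 drew its text from $P_{Ax}$. The attack would then see a genuine ciphertext for the source $b$, under the uniformly random key $\pi\sigma_x$. Let $\lambda$ be its success probability given $A$, $x$ and $\pi$, so that $\lambda$ has mean $\delta$. Let $\lambda'$ be its probability of guessing $\gamma v$ entries of this same key when the text comes from $P_t$ instead.

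Each coordinate of $t-Ax=\eta+g$ has size at most $2n^2$. The Cauchy–Schwarz inequality and Lemmas 3 and 4(ii) give

$$\lambda^2\ \le\ \lambda'\sum_e\frac{P_{Ax}(e)^2}{P_t(e)}\ \le\ \lambda'\exp\bigl(2m\,\Delta(Ax,t)\bigr)\ =\ O(\lambda').$$

By Jensen's inequality, $\lambda'$ has mean $\Omega(\delta^2)$. Every correctly guessed big letter passes, with $j=-\eta_i$. Since only $o(v)$ letters are not big, Figure 2 answers yes with probability $\Omega(\delta^2)$.

Now suppose that $y$ is uniform. Then $g$ is independent of $A$, $t$, $\pi$ and $k'$ together. Fix those four, and recall that $y_i=t_i-g_i$. The $n^2$ values of $g_i$ are distinct modulo the size of any big letter's class. Each big letter therefore passes with probability at most $(2n+1)/n^2\le3/n$.

Let $Z_i$ be the fraction of big letters with index $i$ that pass. The $Z_i$ are independent, lie in $[0,1]$, and have means at most $3/n$. A yes answer requires their average to reach $\gamma/2$. By Hoeffding's inequality, this has probability $\exp(-\Omega(n^2))$.

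Figure 2 thus has advantage $\Omega(\delta^2)$, less a negligible amount. Under the LWE assumption, $\delta$ is negligible. This completes the proof of Theorem 2. ∎

The Cauchy–Schwarz step is the usual Rényi-divergence argument of lattice cryptography (Bai et al., 2015). The reduction calls the attack once, so if LWE resists quasi-polynomial time, then (c) holds for quasi-polynomial-time attacks as well.

## 5. Discussion

The table below collects our bounds for smooth sources with unicity distance $O(v\log v)$.

| Source table | Too short for some sources (polynomial time, under LWE) | Long enough for all (quasi-polynomial time) |
|---|---|---|
| $c$-coarse, $c$ constant | $v^{2-\varepsilon}$ | $O(v^2\log v)$ |
| at most nine distinct entries | $v^{3-\varepsilon}$ | $O(v^3\log^2v)$ |
| unrestricted | $v^{5-\varepsilon}$ | $O(v^7\log^2v)$ |

In the first row, the constant $c$ in the lower bound depends on $\varepsilon$. If LWE resists quasi-polynomial time, both columns apply to the same attacks, and the exponents 2 and 3 are exact. We have not determined the exponent in the last row.

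The exponent 5 has a simple explanation. Two letters can name one of nearly $v^2$ phases. About $v$ letters of text carry enough phase information to determine the key. Locating the phases of a triangle wave $v^2$ times more finely takes $v^4$ times as much text.

Neither of the factors behind Knight's (1999) hardness result appears here. Nothing is reordered, the dictionary is one-to-one, and decoding with a known key is a table lookup. Training can be expensive without expensive decoding. Under LWE, the lower bound covers EM with polynomially many iterations and random restarts (Berg-Kirkpatrick and Klein, 2013), as well as any other polynomial-time search.

Several earlier results are related. Kearns et al. (1994) and Mossel and Roch (2006) use noisy parity to show that probabilistic automata and hidden Markov models are hard to learn. Their models let many states emit the same symbol, which a substitution cipher cannot do. O'Donnell et al. (2014) combine parity gadgets with random linear equations to give evidence that approximate graph isomorphism is hard, and that idea lies behind our graph $G$. Their graphs differ by adversarial changes, whereas our only noise is sampling error. Ding, Du, and Li (2023) prove lower bounds for detecting correlation between random graphs, but only against low-degree polynomial tests. The general observation that efficient learners may need more data than unrestricted ones is due to Decatur, Goldreich, and Ron (1999).

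Finally, our sources are artificial, and the theorem does not make substitution a secure cipher. An attacker can read off $G$ and learn the class of every letter. What stays hidden is the identity of most letters within their classes. The results are consistent with the success of EM on English. They show that, under LWE, a proof of that success must use some property of the source beyond smoothing and a short unicity distance.

## References

- László Babai. 2016. Graph isomorphism in quasipolynomial time. In *Proc. STOC*.
- Shi Bai, Adeline Langlois, Tancrède Lepoint, Damien Stehlé, and Ron Steinfeld. 2015. Improved security proofs in lattice-based cryptography: Using the Rényi divergence rather than the statistical distance. In *Proc. ASIACRYPT*.
- Taylor Berg-Kirkpatrick and Dan Klein. 2013. Decipherment with a million random restarts. In *Proc. EMNLP*.
- Jin-Yi Cai, Martin Fürer, and Neil Immerman. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).
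- Scott Decatur, Oded Goldreich, and Dana Ron. 1999. Computational sample complexity. *SIAM Journal on Computing*, 29(3).
- Jian Ding, Hang Du, and Zhangsong Li. 2023. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv preprint.
- Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert Schapire, and Linda Sellie. 1994. On the learnability of discrete distributions. In *Proc. STOC*.
- Kevin Knight. 1999. Decoding complexity in word-replacement translation models. *Computational Linguistics*, 25(4):607–615.
- Elchanan Mossel and Sébastien Roch. 2006. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16(2).
- Malte Nuhn and Hermann Ney. 2013. Decipherment complexity in 1:1 substitution ciphers. In *Proc. ACL*.
- Ryan O'Donnell, John Wright, Chenggang Wu, and Yuan Zhou. 2014. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proc. SODA*.
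- Chris Peikert, Oded Regev, and Noah Stephens-Davidowitz. 2017. Pseudorandomness of Ring-LWE for any ring and modulus. In *Proc. STOC*.
- Oded Regev. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).
- Claude Shannon. 1949. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4).
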